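# A short proof of the error bounds for direct estimation of differential networks

Claude

*Autonomous unpublished manuscript*

## Summary

Zhao, Cai & Li (2014) showed that a sparse difference of two Gaussian precision matrices can be recovered by constrained $\ell_1$ minimization, even when neither matrix is sparse. This paper gives a short, self-contained proof of their elementwise error bound and of the resulting theorems on sign recovery and Frobenius error. The idea is to keep the error in matrix form and replace the two covariance matrices by their diagonals, which act on it entry by entry. No calculation with Kronecker products, lower bound for quadratic forms or shifting inequality is needed. The proof yields smaller constants under a weaker incoherence condition.

*Some key words:* Constrained $\ell_1$ minimization; Differential network; Mutual incoherence; Precision matrix.

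## 1. Introduction

When a genetic network is observed under two conditions, the change may be simple even though each network is complicated. To model this, let $X_1,\ldots,X_{n_X}$ and $Y_1,\ldots,Y_{n_Y}$ be random samples from two $p$-variate normal distributions, with unknown means and positive-definite covariance matrices $\Sigma_X=(\sigma^X_{jk})$ and $\Sigma_Y=(\sigma^Y_{jk})$. The differential network is
$$
\Delta_0=(\delta^0_{jk})=\Sigma_Y^{-1}-\Sigma_X^{-1}.
$$

Zhao et al. (2014) estimated $\Delta_0$ from the identity $\Sigma_X\Delta_0\Sigma_Y=\Sigma_X-\Sigma_Y$. Their central result, Theorem 3, bounds the largest entry of the estimation error. From it they deduced sign recovery and consistency in the Frobenius norm, their Theorems 1 and 2. All three results are proved here for the same estimator, with the same tuning parameter, sample size requirement and probability guarantee. The only distributional fact used is the chi-squared law of a normal sample variance.

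## 2. Previous approaches

The literature offers two routes to these results. The first is the original proof, which writes the upper triangle of the error as a vector $h$. It computes, in four cases, the entries of a compressed Kronecker product acting on $h$, and imports a concentration bound from Cai et al. (2011). As in Lounici (2008), the largest entry of $h$ is bounded through its $\ell_1$ norm, the $\ell_1$ norm through a restricted $\ell_2$ norm, and the latter through a quadratic form. The Frobenius bound also uses the shifting inequality of Cai et al. (2010). Ghoshal & Honorio (2019) adapted this proof to an estimator without the symmetry constraint.

A shorter route can be assembled from the sensitivity bounds of Gautier & Tsybakov (2011); see also Rosenbaum & Tsybakov (2013, equations (10) and (11)). Under incoherence, the $\ell_1$ term can be absorbed directly into the largest entry, and other norms then follow by interpolation. Both of these ideas are used below. Applied to the vectorized problem, however, they still require the entries of the compressed Kronecker product to be worked out and bounded.

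The present proof removes that step as well. One inequality for matrix products passes from sample to population covariances, and the same inequality then passes from population covariances to their diagonals. This uses a symmetrized form of the estimating equation, which appears in Yuan et al. (2017) and Cai & Zhang (2021). Those papers study different estimators, under an irrepresentability condition and eigenvalue bounds, respectively.

The remaining ingredients are standard. The feasibility and thresholding arguments follow Zhao et al. (2014) and Lounici (2008). Inequality (A3) is a form of the cone inequality of Donoho & Huo (2001) and Candès & Tao (2007). The reduction of covariances to variances in Lemma A1 is as in Bickel & Levina (2008).

## 3. The direct estimator in matrix form

### 3·1. *The optimization problem*

For a $p\times p$ matrix $A=(a_{jk})$, write
$$
|A|_\infty=\max_{j,k}|a_{jk}|,\quad |A|_1=\sum_{j,k}|a_{jk}|,\quad |A|_{\mathrm U}=\sum_{j\leqslant k}|a_{jk}|,\quad \|A\|_{\mathrm F}^2=\sum_{j,k}a_{jk}^2,
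$$
and put $\operatorname{sym}(A)=(A+A^{\mathrm T})/2$. Then $|\operatorname{sym}(A)|_\infty\leqslant|A|_\infty$, and $|A|_1\leqslant2|A|_{\mathrm U}$ for symmetric $A$.

Let $\hat\Sigma_X$ and $\hat\Sigma_Y$ be the centred sample covariance matrices, with divisors $n_X$ and $n_Y$. Define the residuals
$$
R(\Delta)=\operatorname{sym}(\Sigma_X\Delta\Sigma_Y-\Sigma_X+\Sigma_Y),\qquad
\hat R(\Delta)=\operatorname{sym}(\hat\Sigma_X\Delta\hat\Sigma_Y-\hat\Sigma_X+\hat\Sigma_Y).
$$
Throughout, $\hat\Delta=(\hat\delta_{jk})$ denotes any solution of
$$
\text{minimize } |\Delta|_{\mathrm U}\quad\text{subject to}\quad \Delta=\Delta^{\mathrm T},\quad |\hat R(\Delta)|_\infty\leqslant\lambda_n/2. \tag{1}
$$

This is exactly the estimator in equation (3) of Zhao et al. (2014). With $G=(g_{jk})=\hat\Sigma_X\Delta\hat\Sigma_Y-\hat\Sigma_X+\hat\Sigma_Y$, they minimize $|\Delta|_{\mathrm U}$ under constraints on $S^{\mathrm T}\operatorname{vec}(G)$, where $S$ is the zero-one matrix taking the upper triangle of a symmetric matrix to its full vectorization. Those constraints are $|g_{jk}+g_{kj}|\leqslant\lambda_n$ for $j<k$ and $|g_{jj}|\leqslant\lambda_n/2$. Together they say that $|\operatorname{sym}(G)|_\infty\leqslant\lambda_n/2$.

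### 3·2. *A product inequality*

The $(j,k)$th entry of $AHB$ is $\sum_{l,m}a_{jl}h_{lm}b_{mk}$. Hence, for any $p\times p$ matrices,
$$
|AHB-A'HB'|_\infty\leqslant|H|_1\max_{j,k,l,m}|a_{jl}b_{mk}-a'_{jl}b'_{mk}|. \tag{2}
$$
This inequality controls both the sampling error and the effect of correlation.

## 4. Theoretical properties

Put $\sigma^X_{\max}=\max_j\sigma^X_{jj}=|\Sigma_X|_\infty$ and $\mu_X=\max_{j\ne k}|\sigma^X_{jk}|$, with the corresponding definitions for $Y$. Two conditions are imposed.

*Condition* 1. At most $s$ entries of $\Delta_0$ on or above the diagonal are nonzero, and $|\Delta_0|_1\leqslant M$.

*Condition* 2. The quantities $\mu=4\max(\mu_X\sigma^Y_{\max},\mu_Y\sigma^X_{\max})$ and $d=\min_j\sigma^X_{jj}\sigma^Y_{jj}$ satisfy $s\mu<d$.

Fix $\tau>0$, and let
$$
r=\left\{\frac{\log p}{\min(n_X,n_Y)}\right\}^{1/2},\qquad v=\max(\sigma^X_{\max},\sigma^Y_{\max}),\qquad c=(4\tau+11)v.
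$$
The requirements on the sample sizes and tuning parameter are
$$
\min(n_X,n_Y)>\log p,\qquad \lambda_n\geqslant4c(Mc+1)r. \tag{3}
$$

The first result concerns the signs of the thresholded estimator $\hat\Delta_{\tau_n}=\{\hat\delta_{jk}I(|\hat\delta_{jk}|>\tau_n)\}$.

**Theorem 1.** *Assume Conditions 1 and 2 and (3). Let $\tau_n\geqslant\lambda_n/(d-s\mu)$, and let every nonzero entry of $\Delta_0$ exceed $2\tau_n$ in absolute value. Then, with probability at least $1-8p^{-\tau}$, the matrices $\hat\Delta_{\tau_n}$ and $\Delta_0$ have the same support and the same signs.*

The second measures the overall error of the unthresholded estimator.

**Theorem 2.** *Under Conditions 1 and 2 and (3), with probability at least $1-8p^{-\tau}$,*
$$
\|\hat\Delta-\Delta_0\|_{\mathrm F}\leqslant\frac{2s^{1/2}\lambda_n}{d-s\mu}.
$$

Both follow from the main result, the elementwise bound.

**Theorem 3.** *Under Conditions 1 and 2 and (3), with probability at least $1-8p^{-\tau}$, problem (1) has a solution and every solution satisfies*
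$$
|\hat\Delta-\Delta_0|_\infty\leqslant\frac{\lambda_n}{d-s\mu}.
$$

These statements contain Theorems 1–3 of Zhao et al. (2014), as the following comparison shows. That paper assumes Condition 1 with $s<p$, the same lower bound on the sample sizes, and $2s\mu\leqslant\sigma^S_{\min}$, where
$$
\sigma^S_{\min}=\min_{j,k}\bigl(\sigma^X_{jj}\sigma^Y_{jj},\ \sigma^X_{jj}\sigma^Y_{kk}+2\sigma^X_{jk}\sigma^Y_{jk}+\sigma^X_{kk}\sigma^Y_{jj}\bigr).
$$
Its conclusions are sign recovery for $\tau_n\geqslant L\lambda_n$ under the same signal condition, Frobenius error at most $(5s)^{1/2}L\lambda_n$, and elementwise error at most $L\lambda_n$, where
$$
L=\frac{2}{\sigma^S_{\min}}\left\{1+\frac{\sigma^S_{\min}}{\sigma^S_{\min}-(2s-1)\mu}\right\}.
$$
Since $\sigma^S_{\min}\leqslant d$ by definition, its incoherence assumption gives $s\mu\leqslant d/2$. Thus Condition 2 holds and
$$
\frac1{d-s\mu}\leqslant\frac2{\sigma^S_{\min}}\leqslant L. \tag{4}
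$$

The tuning parameter in that paper is
$$
\lambda_n=4C\{M(|\sigma^X_{l'l}|+|\sigma^Y_{m'm}|+C)+1\}r,\qquad C=2\eta^{-2}(2+\tau+\eta^{-1}\mathrm e^2K^2)^2.
$$
Here $0<\eta<1/4$, and $E\exp(\eta Z^2)\leqslant K<\infty$ for each centred coordinate $Z$ of either population. For normal $Z$, finiteness forces $2\eta\operatorname{var}(Z)<1$. Therefore $\eta^{-1}>\max(4,2v)$ and $C>16v(2+\tau)>c$. So this $\lambda_n$ satisfies (3), however the unspecified indices $l',l,m',m$ are chosen.

## 5. Discussion

By (4), the factor in braces in $L$ can be deleted. It equals $2s+1$ when $2s\mu=\sigma^S_{\min}$, so at the boundary of the original condition the improvement grows with the sparsity level. Condition 2 also allows values of $\mu$ up to, but not including, at least twice the original limit.

Zhao et al. (2014) remarked that their incoherence assumption could instead be placed on $\mu'$, the largest absolute off-diagonal entry of $Q=S^{\mathrm T}(\Sigma_Y\otimes\Sigma_X)S$. That variant follows from the Appendix by the argument of Gautier & Tsybakov (2011). Let $h$ be the upper triangle of $\hat\Delta-\Delta_0$, written as a vector. Inequalities (A2) and (A3), which do not use Condition 2, give $|Qh|_\infty\leqslant2\lambda_n$ and $|h|_1\leqslant2s|h|_\infty$. The smallest diagonal entry of $Q$ is $\sigma^S_{\min}$, so the row corresponding to an entry of $h$ of largest magnitude gives
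$$
\{\sigma^S_{\min}-(2s-1)\mu'\}|h|_\infty\leqslant2\lambda_n.
$$
This implies the original elementwise bound with $\mu'$ in place of $\mu$, and the other two conclusions follow as in the Appendix.

Normality enters the proofs only through Lemma A1. The theorems therefore extend to any distributions and symmetric covariance estimators for which the conclusion of that lemma holds.

## Appendix

### *Proofs of theorems*

**Lemma A1.** *If $\min(n_X,n_Y)>\log p$, then with probability at least $1-8p^{-\tau}$ both $|\hat\Sigma_X-\Sigma_X|_\infty$ and $|\hat\Sigma_Y-\Sigma_Y|_\infty$ are at most $\epsilon=(4\tau+9)vr$.*

*Proof.* Put $t=(4\tau+9)r$. For fixed $u\neq0$, the variable $W=n_Xu^{\mathrm T}\hat\Sigma_Xu/(u^{\mathrm T}\Sigma_Xu)$ is $\chi^2_{n_X-1}$. Take $\theta=\pm r/4$. Since $r<1$, and $-\log(1-x)\leqslant x+x^2$ for $|x|\leqslant1/2$,
$$
E\,\mathrm e^{\theta(W-n_X)}=\mathrm e^{-\theta n_X}(1-2\theta)^{-(n_X-1)/2}\leqslant\mathrm e^{-\theta+2n_X\theta^2}\leqslant2\mathrm e^{n_Xr^2/8}.
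$$
Markov's inequality and $n_Xr^2\geqslant\log p$ give
$$
\operatorname{pr}(|W-n_X|>n_Xt)\leqslant4\mathrm e^{n_X(r^2/8-rt/4)}\leqslant4p^{-\tau-2}.
$$
Apply this to the $p^2$ nonzero vectors $u_\pm=e_j\pm e_k$ with $j\leqslant k$, where the $e_j$ are the coordinate vectors. With probability at least $1-4p^{-\tau}$, for all $j\leqslant k$,
$$
\begin{aligned}
4|\hat\sigma^X_{jk}-\sigma^X_{jk}|&=|u_+^{\mathrm T}(\hat\Sigma_X-\Sigma_X)u_+-u_-^{\mathrm T}(\hat\Sigma_X-\Sigma_X)u_-|\\
&\leqslant t(u_+^{\mathrm T}\Sigma_Xu_++u_-^{\mathrm T}\Sigma_Xu_-)=2t(\sigma^X_{jj}+\sigma^X_{kk})\leqslant4\epsilon.
\end{aligned}
$$
The same holds for $Y$, and a union bound finishes the proof. □

*Proof of Theorem 3.* Work on the event of Lemma A1, noting that $\epsilon\leqslant cr$ and $2v+\epsilon\leqslant c$. Each product $\hat\sigma^X_{jl}\hat\sigma^Y_{mk}$ is within $\epsilon(2v+\epsilon)$ of $\sigma^X_{jl}\sigma^Y_{mk}$. By (2) and (3), every symmetric $\Delta$ with $|\Delta|_{\mathrm U}\leqslant M$ therefore satisfies
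$$
|\hat R(\Delta)-R(\Delta)|_\infty\leqslant2M\epsilon(2v+\epsilon)+2\epsilon\leqslant\lambda_n/2. \tag{A1}
$$
As $R(\Delta_0)=0$, the matrix $\Delta_0$ is feasible. Hence (1) has a solution, and any solution has $|\hat\Delta|_{\mathrm U}\leqslant|\Delta_0|_{\mathrm U}\leqslant M$. Thus (A1) also applies to $\hat\Delta$, and the error $H=(h_{jk})=\hat\Delta-\Delta_0$ obeys
$$
|\operatorname{sym}(\Sigma_XH\Sigma_Y)|_\infty=|R(\hat\Delta)|_\infty\leqslant\lambda_n. \tag{A2}
$$
By the triangle inequality, $|h_{jk}|\leqslant|\hat\delta_{jk}|-|\delta^0_{jk}|+2|H|_\infty I(\delta^0_{jk}\ne0)$. Summing over $j\leqslant k$ gives
$$
|H|_1\leqslant2|H|_{\mathrm U}\leqslant4s|H|_\infty. \tag{A3}
$$

Now replace $\Sigma_X$ and $\Sigma_Y$ by their diagonal parts $D_X$ and $D_Y$. This deletes only those products $\sigma^X_{jl}\sigma^Y_{mk}$ that have an off-diagonal factor, each of which is at most $\mu/4$ in absolute value. The $(j,k)$th entry of $\operatorname{sym}(D_XHD_Y)$ is $h_{jk}$ multiplied by
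$$
(\sigma^X_{jj}\sigma^Y_{kk}+\sigma^X_{kk}\sigma^Y_{jj})/2\geqslant(\sigma^X_{jj}\sigma^Y_{jj}\sigma^X_{kk}\sigma^Y_{kk})^{1/2}\geqslant d.
$$
Consequently, by (2), (A2) and (A3),
$$
d|H|_\infty\leqslant|\operatorname{sym}(D_XHD_Y)|_\infty\leqslant\lambda_n+\frac\mu4|H|_1\leqslant\lambda_n+s\mu|H|_\infty.
$$
Since $s\mu<d$, the result follows. □

*Proof of Theorem 1.* On the same event, $|H|_\infty\leqslant\tau_n$. If $\delta^0_{jk}=0$, then $|\hat\delta_{jk}|\leqslant\tau_n$ and the entry is set to zero. If $|\delta^0_{jk}|>2\tau_n$, then $\hat\delta_{jk}$ has the sign of $\delta^0_{jk}$ and exceeds $\tau_n$ in absolute value, so it is retained. □

*Proof of Theorem 2.* On the same event, (A3) gives $\|H\|_{\mathrm F}^2\leqslant|H|_1|H|_\infty\leqslant4s|H|_\infty^2$. Now apply the bound of Theorem 3. □
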